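# Solving Robust MDPs by Rounding: Value Iteration in Quasi-Polynomially Many Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Markov decision processes (RMDPs) replace each transition distribution of an MDP by an uncertainty set. They are usually solved by value iteration, which has two defects: it does not tell us when to stop, and it can take exponentially many steps even at constant precision. We remove both by changing only the number format.

For $n$ states, resolution $\ell$ and precision $\varepsilon$, we construct a set of $(n\ell/\varepsilon)^{O(\log n)}$ numbers that does not depend on the model. Value iteration with rounding to this set yields sound and converging bounds on total reward and stochastic shortest path values. This holds for arbitrary uncertainty sets and needs no analysis of end components. For MDPs, turn-based stochastic games, and polytopic or constant-support RMDPs, the number of iterations is quasi-polynomial, also for long-run average reward.

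The size of the format is optimal up to a constant in the exponent. As a consequence of the construction, we prove that implicit updates are necessary: a small polytope with constant support cannot be simulated, even approximately, by any turn-based stochastic game of subexponential size.

## 1 Introduction

**Robust Markov Decision Processes.** In an RMDP (Nilim and El Ghaoui 2005; Iyengar 2005), an agent picks an action and an environment picks the successor distribution from an uncertainty set. Meggendorfer, Weininger, and Wienhöft (2025), henceforth MWW, ask for a solver that is generic, reliable and efficient. Theirs is value iteration (VI) with *implicit* updates, which optimize over the uncertainty set and never build the underlying stochastic game (SG).

Their work leaves three questions.

1. Their stopping criteria analyse end components, which forces restrictions on the sets and objectives. Is this analysis needed?
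2. Each update is fast, but the number of updates can be exponential. Is this inherent to VI?
3. The SG they avoid is exponentially large. Could a better construction make it small?

We answer all three negatively, the second at inverse-polynomial precision.

**Generic and Reliable.** Our algorithm is VI with rounding. It obtains the *upper* bound by iterating from *below* and rounding up, and the lower bound by iterating from above and rounding down. Each iteration runs until nothing changes. The analysis uses only monotonicity and one inequality of the Bellman operator. It therefore covers arbitrary uncertainty sets, both optimization directions, $s$-rectangular uncertainty and concurrent games.

**Efficient.** With $\ell$-bit numbers, such an iteration may take about $2^\ell$ steps. We show that almost all of these numbers can be discarded. We keep those whose binary digits change only inside $O(\log n)$ windows of length $O(\log(n/\varepsilon))$. If nonzero probabilities are at least $p$ and rewards are integers up to $r_{\max}$, the number of iterations becomes

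$$\big(n\log(2r_{\max}/p)/\varepsilon\big)^{O(\log n)}.$$

Ordinary VI can need $p^{-\Omega(n)}$ iterations, already on Markov chains. No substantially smaller format works, even for random walks on a line.

**Implicit Updates Are Necessary.** Rounded VI on an SG is a small monotone Boolean circuit in the terminal payoffs. Circuit lower bounds therefore apply to SGs, including those with cycles and exponentially long plays. We deduce that a natural uncertainty set, given by known marginals and unknown correlation, has no small SG.

**Technical Contribution.** The proof rests on two observations. First, inductive upper bounds remain inductive under concave distortions of the value axis, and lower bounds under convex ones. So the *gaps* between consecutive values need only be represented with small relative error. Second, any $n$ gaps can be realized up to such an error using numbers that are signed sums of $O(\log n)$ short floating-point numbers.

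**Related Work.** Stopping criteria based on end components exist for MDPs (Brázdil et al. 2014; Haddad and Monmege 2018), turn-based SGs (Křetínský, Meggendorfer, and Weininger 2023) and concurrent reachability games (Grobelna, Křetínský, and Weininger 2025). Closest to our setting, Heck et al. (2026) handle maximal total reward with arbitrary compact $(s,a)$-rectangular sets by computing traps during the updates. Their algorithm waits for ordinary VI from below and so inherits its exponential worst case. Chatterjee et al. (2025) obtain subexponentially many updates for Markov chains by graph preprocessing and guessing.

Recent work gives a quasi-polynomial exact algorithm for turn-based stochastic mean-payoff games (OpenAI 2026). It also gives polynomial-time algorithms for contractions given by an oracle and for discounted polytopic RMDPs (see Suilen and Pérez 2026, Thms. 10 and 16). Those running times are better than ours, and we claim no improvement in the complexity of these problems. Our bounds concern VI itself, and its monotonicity is what yields the lower bound for SGs.

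We borrow several ideas. Lower bounds certified by strict inequalities go back to Everett (1957). Inductive upper bounds underlie optimistic VI (Hartmanns and Kaminski 2020). Hartmanns (2022) uses directed rounding to protect interval iteration from floating-point errors, and Frederiksen and Miltersen (2013) use floating-point strategies in concurrent games. Our format is a stochastic counterpart of succinct progress measures for parity games (Jurdziński and Lazić 2017). Theorem 3 parallels the lower bound for universal trees (Czerwiński et al. 2019).

## 2 Preliminaries

Vectors are compared entrywise, and a number also denotes the corresponding constant vector. Functions of one variable are applied entrywise. We write $\|\cdot\|$ for the maximum norm and take logarithms to base 2.

**Robust MDP.** An RMDP has a set $S$ of $n\ge2$ states, finitely many actions, and rewards $r(s,a)\in\{0,\dots,r_{\max}\}$. We add an absorbing state $\bot\notin S$ in which nothing is earned, and put $x(\bot)=0$ for every vector $x$. Each uncertainty set $\mathcal P(s,a)$ is a nonempty set of distributions on $S\cup\{\bot\}$. For a maximizing agent, the implicit update is

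$$T(x)(s)=\max_a\ \inf_{P\in\mathcal P(s,a)}\big(r(s,a)+P\cdot x\big).$$

For a minimizing agent, it uses $\min$ and $\sup$.

**Definition 1 (Bellman Operator).** A *Bellman operator* is a monotone map $T:[0,\infty)^S\to[0,\infty)^S$ such that

$$T(\alpha x+\beta)\le\alpha T(x)+\beta\qquad\text{for all numbers }\alpha\ge1,\ \beta\ge0.\tag{1}$$

Every map $x\mapsto r+P\cdot x$ with $r\ge0$ has both properties, and suprema and infima preserve them. So the updates of $(s,a)$- and $s$-rectangular RMDPs, and of turn-based and concurrent games, are Bellman operators. Taking $\alpha=1$ shows that $T$ is nonexpansive, hence continuous.

**Objectives.** We use the standard fixpoint descriptions of the value $V$ (Chen et al. 2013; MWW, App. D).

- For *total reward* (TR), $V=\lim_i T^i(0)$ is the least fixpoint.
- For *stochastic shortest path* (SSP), where never reaching $\bot$ costs $\infty$, $V=\sup\{x:x\le T(x)\}$ is the greatest fixpoint.

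Like Heck et al. (2026), we assume that $V$ is finite. Discounted reward and reachability are special cases of TR. For reachability, targets are merged into $\bot$, and the reward is the probability of entering one. Long-run average reward (LRA) and parity objectives are treated in Section 5.

**Minimum Probability.** We call $T$ *$p$-bounded* if each $T(x)(s)$ is obtained by attained maxima and minima from a fixed family of expressions $r+P\cdot x$ whose nonzero rewards and probabilities are at least $p$.

Finite MDPs, finite turn-based SGs and both classes of MWW are $p$-bounded for some $p>0$. For closed constant-support sets this follows from compactness. For polytopes, take the smallest nonzero coordinate of a vertex. By Cramer's rule, $\log(1/p)$ is then polynomial in the size of a rational half-space description. In these models, a finite value satisfies the standard estimate $\|V\|\le n\,r_{\max}\,p^{-n}$ (MWW, App. E).

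**Problem Statement.** Given $\varepsilon\in(0,1]$, we want vectors with

$$\mathsf L\le V\le\mathsf U\qquad\text{and}\qquad\mathsf U-\mathsf L\le\varepsilon(1+\mathsf L).$$

The error is thus absolute for small values and relative for large ones. We access the model only by applying $T$ to dyadic vectors and comparing the result exactly with dyadic numbers.

## 3 Certificates and Their Distortions

**Definition 2 (Certificates).** A vector $x\in[0,\infty)^S$ is an *upper* or *lower certificate* if the corresponding condition holds in every state $s$.

| Objective | Upper certificate | Lower certificate |
|---|---|---|
| TR | $T(x)(s)\le x(s)$ | $x(s)<T(x)(s)$ or $x(s)=0$ |
| SSP | $T(x)(s)<x(s)$ | $x(s)\le T(x)(s)$ |

**Lemma 1 (Soundness).** *Upper certificates are at least $V$, and lower certificates are at most $V$.*

*Proof.* The two cases with weak inequalities follow from the definition of $V$.

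Let $x$ be a lower certificate for TR. Suppose that $\beta=\max(x-V)$ is positive and attained at $s$. Then $x(s)>0$, so

$$x(s)<T(x)(s)\le T(V+\beta)(s)\le V(s)+\beta,$$

a contradiction. For an upper certificate for SSP, a positive $\beta=\max(V-x)$ attained at $s$ gives $V(s)\le T(x)(s)+\beta<x(s)+\beta$, again a contradiction. ∎

**Example 1 (An End Component).** State $s$ moves to $t$ without reward. State $t$ may return to $s$ without reward or stop with reward 1. The maximal TR value is $(1,1)$, and every $(c,c)$ with $c>1$ is a spurious fixpoint. None of these is a lower certificate, whereas $(1-2\kappa,1-\kappa)$ is one for small $\kappa>0$. Strictness thus replaces the collapsing of end components. In return, the number format must offer very small differences.

The next lemma is a form of Jensen's inequality.

**Lemma 2 (Distortion).** *Let $\varphi:[0,\infty)\to[0,\infty)$ be piecewise linear and concave, with $\varphi(0)=0$ and all slopes at least 1. If $x$ is an upper certificate, so is $\varphi(x)$. If $x$ is a lower certificate, so is $\varphi^{-1}(x)$.*

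*Proof.* The function $\varphi$ is the minimum of its affine pieces $t\mapsto\alpha t+\beta$, and each has $\alpha\ge1$ and $\beta\ge0$. Monotonicity and (1) give $T(\varphi(x))\le\alpha T(x)+\beta$ for every piece. Hence

$$T(\varphi(x))\le\varphi(T(x)).$$

Substituting $\varphi^{-1}(x)$ for $x$ gives $\varphi^{-1}(T(x))\le T(\varphi^{-1}(x))$. Both $\varphi$ and $\varphi^{-1}$ are strictly increasing and fix 0, so all four conditions are preserved. ∎

## 4 A Universal Number Format

Let $0=v_0<\dots<v_m$ be the distinct numbers among 0 and the entries of a vector $x$. The *gaps* of $x$ are the differences $v_i-v_{i-1}$. We say that $x$ has *resolution $\ell$* if all gaps are at least $2^{-\ell}$ and $v_m\le2^\ell$.

A nonnegative integer has a *change* at position $i\ge0$ if its binary digits $i$ and $i+1$ differ. The set of changes is its Gray code and determines the integer.

**Definition 3 (The Format).** For integers $n\ge 2$, $\ell\ge1$ and for $\varepsilon\in(0,1]$, put

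$$k=\lceil\log n\rceil+1,\qquad b=\lceil\log(4nk/\varepsilon)\rceil+1,\qquad w=2\ell+b+4.$$

The set $\mathbb F(n,\ell,\varepsilon)$ consists of the numbers $z\cdot2^{-\ell-b-2}$, where $0\le z<2^w$ is an integer whose changes can be covered by $2k$ windows of $b+1$ consecutive positions.

A window has at most $w$ locations and $2^{b+1}$ contents. Therefore

$$|\mathbb F(n,\ell,\varepsilon)|\le(w\,2^{b+1})^{2k}=(n\ell/\varepsilon)^{O(\log n)}.\tag{2}$$

Rounding to the format takes time polynomial in $w$. Indeed, a string of leading digits extends to a member exactly if its own changes can be covered, since we may repeat its last digit. A greedy test decides this, so the next member above or below a number can be found digit by digit.

**Lemma 3 (Universality).** *Let $\eta=\varepsilon/(2n)$ and $m\le n$. Let $0=t_0<\dots<t_m<2^{\ell+2}$ have consecutive differences at least $2^{-\ell-2}$. Then there are $0=u_0<\dots<u_m$ in $\mathbb F(n,\ell,\varepsilon)$ with*

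$$e^{-\eta}\le\frac{u_i-u_{i-1}}{t_i-t_{i-1}}\le e^{\eta}\qquad(1\le i\le m).$$

*Proof.* Assume $m\ge1$ and measure all numbers in units of $2^{-\ell-b-2}$. The given differences are then at least $2^b$. Call an integer *short* if it equals $\mu2^j$ with integers $0\le\mu<2^b$ and $j\ge0$. Truncating a real $d\ge2^{b-1}$ to its $b$ leading digits gives a short integer. The error is at most $\theta d$, where $\theta=2^{1-b}\le\eta/(2k)$.

*Placing the points.* Let $u_0=0$, and let $u_m$ be the truncation of $t_m$. We place the other points by bisecting the *indices*. Suppose that $u_i$ and $u_j$ are placed, that $j-i\ge2$, and that no index between them is placed. Let $h=\lfloor(i+j)/2\rfloor$, and let $u^*$ divide $[u_i,u_j]$ in the same ratio as $t_h$ divides $[t_i,t_j]$. Truncate the distance from $u^*$ to the *nearer* endpoint, and place $u_h$ at the truncated distance from that endpoint.

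The error is at most $\theta$ times the shorter part. So the length of each part changes by a factor in $[1-\theta,1+\theta]$.

Including the choice of $u_m$, there are at most $k$ rounds. Every length therefore stays within a factor $e^{\pm2k\theta}$, and hence $e^{\pm\eta}$, of its target. Since $e^{-\eta}>1/2$, every distance we truncate is at least $2^{b-1}$, as required.

*Counting the changes.* Each $u_i$ arises from 0 by at most $k$ additions or subtractions of short integers. All intermediate results lie in $[0,2^w)$.

Adding $\pm\mu2^j$ to $z$ leaves the digits below $j$ untouched and alters $\lfloor z/2^{j+b}\rfloor$ by at most 1. The Gray codes of consecutive integers differ in exactly one position. So new changes can appear only at positions $j-1,\dots,j+b-1$ and at one further position. Two windows per operation suffice. ∎

**Theorem 1 (Compression of Certificates).** *Let $T$ be any Bellman operator on $n$ states, and let $x$ be a certificate of resolution $\ell$. Then there is a certificate $y$ of the same kind with entries in $\mathbb F(n,\ell,\varepsilon)$ and $e^{-\varepsilon}x\le y\le e^{\varepsilon}x$.*

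*Proof.* Let $x$ be an upper certificate with levels $v_0,\dots,v_m$. Apply Lemma 3 to the target differences

$$t_i-t_{i-1}=e^{(2(m-i)+1)\eta}\,(v_i-v_{i-1}).$$

Let $\varphi$ interpolate $v_i\mapsto u_i$ linearly and continue with slope 1 beyond $v_m$. Its slope on the $i$-th gap lies in

$$\big[e^{2(m-i)\eta},\ e^{2(m-i+1)\eta}\big].$$

The slopes are thus nonincreasing and lie in $[1,e^\varepsilon]$. By Lemma 2, $y=\varphi(x)$ is as required.

For a lower certificate, use the reciprocal factors. The interpolating map is then convex with slopes in $[e^{-\varepsilon},1]$, so Lemma 2 applies to its inverse. In both cases the hypotheses of Lemma 3 hold because $e^\varepsilon<4$. ∎

## 5 Rounded Value Iteration

**Algorithm.** Given a format $\mathbb F$, we round according to Definition 2.

- For TR, $\mathrm{up}(t)$ is the least member $\ge t$, and $\mathrm{down}(t)$ is the greatest member $<t$, or 0 if there is none.
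- For SSP, $\mathrm{up}(t)$ is the least member $>t$, and $\mathrm{down}(t)$ is the greatest member $\le t$.

If $\mathrm{up}(t)$ does not exist, we have an *overflow*.

> **Algorithm 1: Rounded Value Iteration**
>
> **Input:** Bellman operator $T$, objective TR or SSP, precision $\varepsilon$
>
> **Output:** Bounds $\mathsf L\le V\le\mathsf U$ with $\mathsf U-\mathsf L\le\varepsilon(1+\mathsf L)$
>
> For $\ell=1,2,4,\dots$:
>
> 1. Set $\mathbb F\gets\mathbb F(n,\ell,\varepsilon/8)$, $\mathsf U\gets0$ and $\mathsf L\gets\max\mathbb F$.
> 2. Repeat $\mathsf U\gets\mathrm{up}(T(\mathsf U))$ until nothing changes. On overflow, go to the next $\ell$.
> 3. Repeat $\mathsf L\gets\mathrm{down}(T(\mathsf L))$ until nothing changes.
> 4. If $\mathsf U-\mathsf L\le\varepsilon(1+\mathsf L)$, return $(\mathsf L,\mathsf U)$.

**Resolution.** It remains to see how large $\ell$ must become. Call $x$ *$\delta$-close* if $|x-V|\le\delta(1+V)$. Let $M$ be any number with $M\ge\|V\|+1$.

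**Lemma 4 (Resolution of Certificates – Proof in App. A).** *For every $\delta\in(0,1/8]$ there are $\delta$-close upper and lower certificates of some resolution $\ell$. Moreover:*

*(a) If $T^H(M)-T^H(0)\le\delta/2$, we can take $\ell=O(\log(HM/\delta))$.*

*(b) If $T$ is $p$-bounded, we can take $\ell=O(n\log(n/(p\delta))+\log M)$.*

**Theorem 2 (Rounded Value Iteration).** *For every Bellman operator with finite TR or SSP value, Algorithm 1 terminates with correct bounds. The number of applications of $T$ is at most*

*(a) $\big(n\log(2HM)/\varepsilon\big)^{O(\log n)}$ if $T^H(M)-T^H(0)\le\varepsilon/16$;*

*(b) $\big(n\log(2M/p)/\varepsilon\big)^{O(\log n)}$ if $T$ is $p$-bounded.*

*The algorithm does not need to know $H$, $M$ or $p$.*

*Proof.* A vector $x\in\mathbb F^S$ is an upper certificate exactly if $\mathrm{up}(T(x))\le x$. It is a lower certificate exactly if $x\le\mathrm{down}(T(x))$. So Steps 2 and 3 can only stabilize at certificates, and the output is correct by Lemma 1.

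Both rounded operators are monotone. Hence $\mathsf U$ only increases, and it stays below every upper certificate in $\mathbb F^S$. Likewise $\mathsf L$ only decreases, and it stays above every lower certificate in $\mathbb F^S$. Each loop ends within $n|\mathbb F|+1$ iterations.

Put $\delta=\varepsilon/8$ and suppose that $\ell$ has reached the resolution given by Lemma 4. Theorem 1 moves both certificates into $\mathbb F^S$ at the cost of a factor $e^{\pm\delta}$. So no overflow occurs, and

$$\mathsf U\le V+4\delta(1+V),\qquad\mathsf L\ge V-2\delta(1+V).\tag{3}$$

It follows that

$$\mathsf U-\mathsf L\le\frac{6\delta}{1-2\delta}\,(1+\mathsf L)\le\varepsilon(1+\mathsf L),$$

and the algorithm stops. The two bounds follow from (2) and Lemma 4. ∎

Running the algorithm for $\varepsilon=1,\frac12,\frac14,\dots$ gives an anytime algorithm in the sense of MWW.

Part (a) compares with ordinary VI on each instance: the number $H$ of ordinary iterations enters only through its logarithm. In particular, if $T$ is a contraction with factor $\gamma$, then for arbitrary uncertainty sets the number of iterations is

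$$\Big(\frac n\varepsilon\log\frac{2M}{1-\gamma}\Big)^{O(\log n)}.\tag{4}$$

**Long-Run Average Reward and Parity.** By (4), we can afford discount factors exponentially close to 1. The classical reductions to discounting thus become efficient for VI.

**Corollary 1 (Further Objectives – Proof in App. B).** *Consider a polytopic or closed constant-support RMDP with an LRA objective and rewards scaled to $[0,1]$, or a polytopic RMDP with a parity objective. Suppose a lower bound $p$ on its minimum probability is given. Then rounded VI computes sound bounds of width $\varepsilon$ within $\big(n\log(2/p)/\varepsilon\big)^{O(\log n)}$ iterations of implicit updates.*

Theorem 2 and Corollary 1 include minimal TR and LRA on polytopes. These are the two cases for which MWW conjecture that an implicit anytime algorithm exists.

## 6 Lower Bounds

**The Format Is Optimal.** For reachability with $p=1/3$, Theorem 1 and Lemma 4 give a format of size $(n/\varepsilon)^{O(\log n)}$. This order is necessary already for *birth–death chains*, whose states lie on a line and move only to their neighbours.

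**Theorem 3 (Size of Universal Formats – Proof in App. C).** *Let $n$ be large and $2^{-n^{1/3}}\le\varepsilon\le1/25$. Let $F$ be a finite set of reals. Suppose that every birth–death chain with at most $n$ states and transition probabilities in $[1/3,2/3]$ has an upper certificate for reachability that takes values in $F$ and is at most $V+\varepsilon$. Then*

$$|F|\ge(n/\varepsilon)^{\Omega(\log n)}.$$

**Explicit Games Are Large.** The reduction of Chatterjee et al. (2024) and MWW replaces a polytope by a state with one action per vertex. We allow far more general replacements.

A *gadget* is a finite turn-based SG with an initial state and a set $E$ of absorbing exits. It may contain cycles and states of both players. For $x\in[0,1]^E$, let $\mathrm{val}(x)$ be its value when exit $e$ pays $x(e)$ and never exiting pays 0. The gadget *simulates* a set $\mathcal P$ of distributions on $E$ with error $\zeta$ if

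$$\Big|\mathrm{val}(x)-\max_{P\in\mathcal P}P\cdot x\Big|\le\zeta\qquad\text{for all }x\in[0,1]^E.$$

Its *size* is the least $N$ such that it has at most $N$ states and transitions, and all its nonzero probabilities are at least $2^{-N}$.

For $m\ge2$, let $\mathcal C_m$ be the set of distributions on $\{1,\dots,m\}^2$ with uniform marginals and all entries at least $1/(2m^3)$. This polytope has $m^2+2m$ constraints and constant support.

**Theorem 4 (Implicit Updates Are Necessary – Proof in App. D).** *Every gadget that simulates $\mathcal C_m$ with error $1/(16m)$ has size $2^{m^{\Omega(1)}}$. The same holds with $\min$ in place of $\max$.*

The theorem concerns replacing an uncertainty set by a turn-based subgame. It does not restrict reductions that inspect the whole RMDP. Simultaneous moves also escape it, since they can enforce half-space constraints succinctly (Suilen and Pérez 2026).

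## 7 Conclusion

One number format, independent of the model, gives VI a stopping criterion for every Bellman operator with finite value. It also reduces the worst-case number of iterations from exponential to quasi-polynomial for the standard classes of RMDPs and SGs, at inverse-polynomial precision. Its size is essentially optimal, and it shows that small polytopes can require very large turn-based games.

Our bounds grow with $1/\varepsilon$ rather than $\log(1/\varepsilon)$, and the results for LRA and parity need a known minimum probability. We have not implemented the algorithm. Since Lemma 1 makes *every* finite format sound, a solver could start with very few windows and add more on demand. Whether this helps on benchmarks is open.

## A Resolution of Certificates – Lemma 4

**Strict Lower Certificates.** Suppose $T^H(0)\ge V-\delta/2$ with $H\ge1$, and put $\kappa=\delta/(4H)$. Iterate $x\mapsto\max(0,T(x)-\kappa)$ from 0. The iterates increase and are bounded by $V$, so they converge to a fixpoint $x$ of this map. Induction with (1) gives $x\ge T^H(0)-H\kappa$.

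Round $x$ down to multiples of $\kappa/2$, obtaining $y\ge V-\delta$. Whenever $y(s)>0$,

$$y(s)\le x(s)=T(x)(s)-\kappa\le T(y)(s)-\kappa/2.$$

So $y$ is a lower certificate for both objectives.

**Strict Upper Certificates.** Let $T_M=\min(M,T)$ and suppose $T_M^H(M)\le V+\delta/2$. Iterate $x\mapsto\min(M,T(x)+\kappa)$ from $M$. The iterates decrease to a fixpoint $x$ with

$$V\le x\le T_M^H(M)+H\kappa<M.$$

Thus $x=T(x)+\kappa$. Round $x$ up to multiples of $\kappa/2$, obtaining $y\le V+\delta$. Then $T(y)\le T(x)+\kappa/2<y$, so $y$ is an upper certificate for both objectives.

**Existence and Part (a).** For TR, $V$ itself is an upper certificate, and the first construction applies for large $H$.

For SSP, $V$ is a lower certificate. The sequence $T_M^H(M)$ decreases to some $x\ge V$ with $x\le T(x)$, so its limit is $V$. The second construction therefore applies for large $H$.

In both cases we obtain certificates within absolute distance $\delta$ of $V$. Every vector has some finite resolution.

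Under the hypothesis of (a), both constructions apply with the given $H$, because $T^H(0)\le V\le T_M^H(M)\le T^H(M)$. Their entries are multiples of $\kappa/2$ and at most $M$. This proves (a).

**Part (b).** Take a certificate $x$ with $\|x-V\|\le\delta/4$, levels $v_0,\dots,v_m$ and gaps $g_1,\dots,g_m$. We change the sizes of the gaps, keeping the order of the entries and all ties.

Consider a state $s$ with $x(s)=v_j$ and one of the expressions defining $T(x)(s)$. Then $r+P\cdot x-x(s)=A-B$, where

$$A=r+\sum_{i>j}c_ig_i,\qquad B=\sum_{i\le j}c_ig_i.$$

Here $c_i\in\{0\}\cup[p,1]$ is the probability that the step crosses the $i$-th gap. It does not depend on the sizes of the gaps.

The maxima and minima in $T$ are attained. For an upper certificate it therefore suffices to preserve every inequality $A\le B$ or $A<B$ that holds for $x$. For a lower certificate it suffices to preserve the reverse inequalities.

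*Step 1: Creating slack.* Let $\eta=\delta/(8n)$. For an upper certificate, multiply $g_i$ by $e^{(m+1-i)\eta}$. Then $A$ grows by a factor of at most $e^{(m-j)\eta}$, and $B$ by at least $e^{(m+1-j)\eta}$. So $A\le B$ turns into $A\le e^{-\eta}B$.

For a lower certificate, divide by the same factors. This turns $B\le A$ into $B\le e^{-\eta}A$. In either case each entry changes by a factor of at most $e^{\delta/8}$, and positive sides remain positive.

*Step 2: Enlarging tiny gaps.* Let $K=8n/(p\eta)$. List 1 and the distinct gap sizes below 1 as $1=\gamma_0>\gamma_1>\cdots$. Replace them by

$$\gamma'_0=1,\qquad\gamma'_i=\gamma'_{i-1}\max(\gamma_i/\gamma_{i-1},\,1/K).$$

All gaps are now at least $K^{-n}$.

Cut the list into *blocks* wherever $\gamma_i/\gamma_{i-1}<1/K$, and add the gaps above 1 to the first block. Each block has been stretched by a common factor. This factor is 1 for the first block and increases from block to block. After the change, a member of a later block is at most $1/K$ times any member of an earlier one. In particular, the entries grow by at most $n/K\le\delta/4$.

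Consider an inequality $A\le e^{-\eta}B$ from Step 1. If $B=0$, both sides are zero and stay zero. Otherwise, regard $r$ as the coefficient of $\gamma_0$, and take the first block that occurs with a nonzero coefficient. Let $\lambda$ be its stretch factor, and let $g$ be the new size of one of its occurring members. Then $\lambda(A+B)\ge pg$, so $\lambda B\ge pg/2$.

The new sides satisfy $B'\ge\lambda B$ and

$$A'\le\lambda A+\frac{ng}{K}\le\lambda B\Big(e^{-\eta}+\frac\eta4\Big)<\lambda B.$$

So the inequality holds strictly. Exchanging $A$ and $B$ gives the argument for lower certificates.

The resulting vector is a $\delta$-close certificate of resolution $O(n\log K+\log M)$. ∎

## B Further Objectives – Corollary 1

In the stated cases, both players have memoryless deterministic optimal policies, and on polytopes the environment may use vertices. For LRA, see Chatterjee et al. (2024), MWW (Thm. 2) and Grand-Clément, Petrik, and Vieille (2023). For parity, apply Chatterjee, Jurdziński, and Henzinger (2004) to the induced SG. The same holds for the discounted objectives below.

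It therefore suffices to compare objectives on a Markov chain $P$ whose nonzero probabilities are at least $p$. In such a chain, a set that is reached almost surely is reached in expected time at most $D=np^{-n}$. Put $\lambda=\varepsilon/(12D)$.

**Long-Run Average Reward.** Replace each expression $r+P\cdot x$ by $\lambda r+(1-\lambda)P\cdot x$.

Let $g$ be the LRA vector of the chain, and mark one state in each recurrent class. Let $h(s)$ be the expected sum of $r-g$ before the first visit to a marked state. Then $\|h\|\le D$ and $r=g+h-Ph$. At a marked state, this equation says that $r-g$ has mean sum zero over a return cycle.

Since $Pg=g$, the discounted value is

$$\lambda\sum_{t\ge0}(1-\lambda)^tP^tr=g+\lambda\Big(h-\lambda\sum_{t\ge1}(1-\lambda)^{t-1}P^th\Big).$$

It differs from $g$ by at most $2\lambda D$.

**Parity.** We adapt the reduction of Chatterjee and Fijalkow (2011). Let the priorities be $1,\dots,d$ with $d\le n+1$. The agent wins if the largest priority seen infinitely often is even. In a state of priority $c$, stop with probability $\lambda^{d+1-c}$, paying 1 if $c$ is even and 0 otherwise.

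The probability of stopping before reaching a recurrent class is at most $\lambda D$. Within a class, let $\mu$ be the stopping probability of its largest priority. States of that priority are visited at most $1/\mu$ times in expectation. Before the first visit and after each visit, at most $D$ steps are spent at smaller priorities in expectation. Each such step stops with probability at most $\lambda\mu$.

So the probability of stopping at a smaller priority is at most $\lambda\mu D(1+1/\mu)\le2\lambda D$. The total error is at most $3\lambda D$.

**Running the Algorithm.** In both cases, the new operator is a contraction with factor at most $1-\lambda^{n+1}$. Its value lies in $[0,1]$ and is within $\varepsilon/4$ of the original value. Run Algorithm 1 with precision $\varepsilon/4$ and widen each bound by $\varepsilon/4$. The width is then at most $\varepsilon$, and (4) bounds the number of iterations. ∎

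## C Size of Universal Formats – Theorem 3

We show that $F$ contains nearly isometric copies of many configurations, and that a small set cannot contain so many.

**Step 1: The Configurations.** Put

$$q=\lfloor(\log n)/3\rfloor,\qquad h=\lceil n^{1/3}\rceil+2,\qquad Q=\lfloor h/(30\varepsilon)\rfloor.$$

For $1\le j\le q$, let

$$G_j=\{2^{-2jh}(1+20\varepsilon)^i:0\le i<Q\}.$$

We have $(1+20\varepsilon)^Q\le2^h$ and $2^{-h}\le\varepsilon/4$. So every choice of $g_j\in G_j$ satisfies

$$\sum_{i>j}g_i\le\varepsilon g_j/2.\tag{5}$$

The *cube* of $(g_j,\dots,g_q)$ is the set of all its subset sums. A *copy* of a cube is an increasing image in which every distance is multiplied by a factor in $[1-3\varepsilon,1+3\varepsilon]$.

**Step 2: $F$ Contains a Copy of Every Cube.** Translate the cube of $(g_1,\dots,g_q)$ by $1/3$. It then lies in $[1/3,2/3]$. Add the points 0 and 1. All gaps are at least $\sigma=2^{-2qh}$.

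Subdivide each gap, of length $G$ say, at distances $G/2,G/4,\dots,G/2^t$ from both ends. Choose $t$ so that $G/2^t\in[\sigma/2,\sigma)$. Neighbouring gaps now differ by a factor of at most 2. There are $O(2^qqh)$ points, which is at most $n$ for large $n$.

Consider the walk on these points that moves to a neighbour with mean displacement zero and stops at 0 or 1. Its transition probabilities lie in $[1/3,2/3]$. From $v$ it reaches 1 with probability $v$.

Let $U$ be the assumed certificate, extended by $U(0)=0$ and $U(1)=1$. The certificate inequalities say that $U$ is concave, and $v\le U(v)\le v+\varepsilon$. For points $v<v'$ in $[1/3,2/3]$, concavity gives

$$1-3\varepsilon\le\frac{1-U(v')}{1-v'}\le\frac{U(v')-U(v)}{v'-v}\le\frac{U(v)}v\le1+3\varepsilon.$$

So $U$ maps the cube to a copy in $F$.

**Step 3: Counting.** For a finite set $X$, let $N_j(X)$ be the number of tuples $(g_j,\dots,g_q)$ whose cube has a copy in $X$. We prove by downward induction that

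$$N_j(X)\le4^{q+1-j}|X|^2.$$

For $j=q+1$ the cube is a single point, and the claim is clear.

Fix $g\in G_j$. A copy with $g_j=g$ consists of two copies of the cube of $(g_{j+1},\dots,g_q)$. By (5), each has diameter below $\varepsilon g$. They therefore lie in intervals $I$ and $J$ of the form $[i\varepsilon g,(i+2)\varepsilon g)$ with $i\in\mathbb Z$. By induction, the number of tuples realized in a given pair $(I,J)$ is at most

$$\min\big(N_{j+1}(X\cap I),N_{j+1}(X\cap J)\big)\le4^{q-j}\,|X\cap I|\,|X\cap J|.$$

The leftmost points of the two halves are at distance $(1\pm3\varepsilon)g$. So all $a\in I$ and $a'\in J$ satisfy

$$(1-7\varepsilon)g\le a'-a\le(1+7\varepsilon)g.$$

As $\varepsilon\le1/25$, these ranges are disjoint for distinct $g\in G_j$. Each pair $(a,a')\in X^2$ is thus counted for at most one $g$ and at most four pairs $(I,J)$. Summing completes the induction.

By Step 2, $N_1(F)=Q^q$. Hence $|F|\ge(Q/4)^{q/2}=(n/\varepsilon)^{\Omega(\log n)}$. ∎

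## D Implicit Updates Are Necessary – Theorem 4

We use the following theorem of Cavalar et al. (2025): every monotone Boolean circuit that decides whether a bipartite graph with $m$ vertices on each side has a perfect matching has size $2^{m^{\Omega(1)}}$.

**Step 1: The Gadget Detects Perfect Matchings.** Let $\lambda=1/(2m)$. The members of $\mathcal C_m$ are exactly the matrices $\lambda/m^2+(1-\lambda)D/m$ with $D$ doubly stochastic.

Read $x\in\{0,1\}^{m\times m}$ as a bipartite graph with $|x|$ edges and maximum matching size $\nu(x)$. By the Birkhoff–von Neumann theorem,

$$\max_{P\in\mathcal C_m}P\cdot x=\lambda\frac{|x|}{m^2}+(1-\lambda)\frac{\nu(x)}m.$$

This is at least $1-\frac1{2m}$ if $\nu(x)=m$, and at most $1-\frac3{4m}$ otherwise. With $\varepsilon=1/(16m)$, the gadget therefore has $\mathrm{val}(x)\ge1-9\varepsilon$ in the first case and $\mathrm{val}(x)\le1-11\varepsilon$ in the second.

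**Step 2: One Format Serves All Graphs.** Let the gadget have size $N$, so $N\ge m^2$. Split every choice and every distribution into a chain of binary ones. This preserves the value and leaves $n=O(N)$ states. Each non-exit state takes the maximum, the minimum or a weighted average of two successors. The new probabilities are conditional probabilities of the old ones, so they are still at least $2^{-N}$.

Let exit $e$ earn $x(e)$ and move to $\bot$. For every $x$, this defines a $2^{-N}$-bounded Bellman operator whose TR value at the initial state is $\mathrm{val}(x)$.

By Lemma 4(b), one resolution $\ell=O(N^2)$ works for all $x$. Let $\mathbb F=\mathbb F(n,\ell,\varepsilon/8)$, so that $|\mathbb F|=N^{O(\log N)}$. By (3), Step 2 of Algorithm 1 ends within $n|\mathbb F|+1$ iterations at a vector between $V$ and $V+\varepsilon$. Its entry at the initial state is at least $1-9\varepsilon$ exactly if $x$ has a perfect matching.

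**Step 3: The Circuit.** For each iteration $t$, state $s$ and $u\in\mathbb F$, introduce a wire for the statement $\mathsf U_t(s)\ge u$. For $t=0$ it is constant. At an exit $e$ it is constant or equal to $x(e)$.

At any other state, with successors $s'$ and $s''$, the rounded update is a monotone function $f_s:\mathbb F^2\to\mathbb F$ that does not depend on $x$. Therefore

$$[\mathsf U_{t+1}(s)\ge u]=\bigvee_{f_s(u',u'')\ge u}\ [\mathsf U_t(s')\ge u']\wedge[\mathsf U_t(s'')\ge u''].$$

This is a monotone circuit for perfect matching with $O(n^2|\mathbb F|^4)=2^{O(\log^2N)}$ gates. Hence $\log^2N\ge m^{\Omega(1)}$, which gives $N\ge2^{m^{\Omega(1)}}$.

For $\min$, use $\min_PP\cdot x=1-\max_PP\cdot(1-x)$. The same construction then computes the Boolean dual of the matching function. Exchanging $\wedge$ with $\vee$, and 0 with 1, gives a monotone circuit for matching of the same size. ∎
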